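\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\free}{\mathcal{F}}
\newcommand{\pos}{\mathbf{x}}
\newcommand{\cut}{\mathbf{y}}
\newcommand{\dir}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{\Large\bf The Continuum Limit of Optimal Dual-Headway\\ Unicycle Planning on Random Roadmaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling-based unicycle planners often score an edge by a weighted sum of translation and orientation distances. This score is not the integral of a running cost, so the theory of asymptotic optimality does not say what such planners minimize. We answer this question for the dual-headway distances of \.{I}\c{s}leyen, Kadu, van de Molengraft and Arslan, and for a general class of distances that are nondegenerately quadratic in the angles between the headings and the chord. Our results hold in probability for minimum-cost paths in a fixed-radius roadmap on $N$ independent samples of density $f$. If the orientation weight $\beta$ is proportional to $N^{1/4}$ and a clearance condition holds, optimal forward plans converge to minimizers of length plus $c_*\beta\int (Nf)^{-1/4}|\text{curvature}|^{3/2}\dd s$, where $c_*$ is a percolation constant. With a reverse gear, the limit is a sub-Finsler length. If the weight is fixed, the turning penalty disappears. For uniform samples in a polygonal space with a unique, nondegenerate shortest path, the optimal cost then exceeds the shortest length by $(\mathcal{C}+o(1))\beta^{2/3}(Nf)^{-1/6}$. We identify $\mathcal{C}$ for forward robots, and for reversing robots if no turn exceeds a right angle. In the same setting, optimal dual-headway plans have total turning $O(N^{1/18})$, whereas optimal plans for Euclidean and cosine distances turn by at least $N^{1/10-o(1)}$ whenever the start and goal headings differ.
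\end{abstract}

\section{Introduction}

A wheeled robot that parks or docks should reach its goal pose along a short path with little turning. \.{I}\c{s}leyen, Kadu, van de Molengraft and Arslan \cite{source} search for such paths by connecting random poses with a dual-headway feedback controller and minimizing a sum of dual-headway translation and orientation distances. In their simulations, the plans are smooth and improve with more samples, while Euclidean and cosine distances give zigzags. This leaves open which property of the motion is being optimized. The orientation distance is quadratic in small angles. A turn therefore becomes cheaper whenever it is split into more edges, and only the scarcity of samples keeps it from being free.

In this paper, we determine the resulting objective. A heuristic count suggests the answer. To follow a curve of curvature $\chi$ with edges of length $h$, the planner needs a sample in a box of length $h$, width $\chi h^2$ and angular width $\chi h$. With $N$ samples of density $f$, this requires $h\gtrsim (Nf)^{-1/4}\chi^{-1/2}$. For an orientation weight $\beta$, the turning cost per unit length should thus be of order
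\begin{align*}
\beta(\chi h)^2/h\approx\beta (Nf)^{-1/4}\chi^{3/2}.
\end{align*}
We prove that for forward motion this law holds with a definite constant, and we derive its consequences for planning.

\subsection{Motivation and Related Literature}

\subsubsection{Asymptotically Optimal Planning}

Asymptotic optimality or near-optimality is known for geometric planning \cite{kf}, for driftless and linear systems with optimal steering \cite{sjp1,sjp2}, and for planners that propagate random controls \cite{sst,kinopax}. Upper bounds on convergence rates are given in \cite{sjp1,sjp2}. In these results, the cost of an edge is the value of a prescribed trajectory functional, so the limiting objective is known beforehand. Feedback planners instead use control-inspired distances between poses \cite{palmieri,park,source}. For a distance that is not additive under subdivision, even the form of the limit has to be found. Discrete bending energies are known to converge to elastica energies \cite{bruckstein}, but there the angle terms are normalized by edge lengths and the vertices can be placed freely.

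\subsubsection{Optimal Paths Through Random Points}

The closest probabilistic result concerns sums of powers of Euclidean edge lengths, which converge to a density-weighted length \cite{howard,hwang}. Headings and curvature play no role there. The scale $N^{1/4}$ appears in the bound of Arias-Castro, Donoho, Huo and Tovey on the number of random oriented points on a regular curve \cite{darts}. Our local model is a first-passage percolation on the Heisenberg group. Benjamini and Tessera \cite{bt} and Cantrell and Furman \cite{cf} obtained sub-Finsler limits for random metrics on discrete nilpotent groups. Their theorems do not cover our Poisson model, whose edges have unbounded range and may be restricted to point forward. We use the classical subadditive and first-moment methods \cite{hw,aldous}, and the blow-up method for variational lower bounds \cite{fm}. To our knowledge, the $3/2$-power objective and the exact rate below are new.

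\subsection{Contributions and Organization of the Paper}

For minimum-cost paths in the roadmaps of Section~\ref{sec.model}, we prove the following results in probability.

$\bullet$ For $\beta\propto N^{1/4}$, under a clearance condition, optimal costs and plans converge to those of a deterministic problem. For forward motion, this is a density-weighted $3/2$-elastica problem (Theorem~\ref{thm.limit}).

$\bullet$ For smaller weights, including fixed ones, and uniform samples in a nondegenerate polygonal environment, we find the leading term of the gap to the Euclidean shortest length. With a reverse gear, our constant is exact if no turn exceeds a right angle (Theorem~\ref{thm.rate}).

$\bullet$ In such environments, with distinct start and goal headings, Euclidean and cosine distances cause polynomially more turning than dual-headway distances (Theorem~\ref{thm.cosine}).

Section~\ref{sec.model} defines the roadmaps. Section~\ref{sec.flat} computes the cost of turning in a local model. Section~\ref{sec.limit} states the planning theorems, and Section~\ref{sec.conclusions} concludes. The proofs are in the appendix.

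\section{Dual-Headway Unicycle Roadmaps}
\label{sec.model}

\subsection{Unicycle Trajectories and Edge Costs}

Write $\dir(\theta)=(\cos\theta,\sin\theta)$. A \emph{trajectory} is an absolutely continuous curve $\gamma=(\pos,\theta):[0,1]\to\R^2\times S^1$ with
\begin{align*}
\dot\pos=v\,\dir(\theta),\qquad \dot\theta=\omega .
\end{align*}
The set of available gears is $\Sigma=\{+1\}$ for a \emph{forward} robot and $\Sigma=\{\pm1\}$ for a \emph{two-gear} robot. A \emph{link} from $(\pos,\theta)$ to $(\pos',\theta')$ in gear $\sigma$ has a length $h>0$ and angles $a,b\in(-\pi,\pi]$, defined by
\begin{align*}
\pos'-\pos=\sigma h\,\dir(\phi),\qquad a=\theta-\phi,\qquad b=\theta'-\phi .
\end{align*}
Its cost is
\begin{align}\label{eq.cost}
h\,T(a,b)+\beta\,D(a,b).
\end{align}
We assume that, for a positive definite quadratic form $Q$,
\begin{equation}\label{eq.assumption}
\begin{gathered}
1\le T\le 1+C(a^2+b^2),\qquad D\ge c(a^2+b^2),\\
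D(a,b)/Q(a,b)\to1\quad\text{as }(a,b)\to0 .
\end{gathered}
\end{equation}
Here and below, $c$ and $C$ are positive constants independent of the number of samples.

The dual-headway distances \cite{source} with headway coefficient $\kappa\in(0,\frac12)$ and unit translation weight are given by
\begin{align*}
D=\|\dir(0)-\kappa\dir(a)-\kappa\dir(b)\|-1+2\kappa,\qquad T=1+D .
\end{align*}
They satisfy \eqref{eq.assumption}, because $D\ge\kappa(2-\cos a-\cos b)$ and Taylor expansion gives
\begin{align}\label{eq.Q}
Q=A(b-a)^2+B(a+b)^2
\end{align}
with $A=\kappa/4$ and $B=\kappa/(4-8\kappa)$. The cosine distance $1-\cos(b-a)$ violates \eqref{eq.assumption} and is treated separately.

\subsection{Random Roadmaps}

Let the free space $\free\subset\R^2$ be bounded and open, and fix start and goal poses with distinct positions in $\free$. The roadmap vertices are these two poses and $N$ independent samples from $\free\times S^1$, whose density $f$ is continuous and positive on $\overline\free\times S^1$. The \emph{edges} form any set of links between vertices such that, for a fixed $r_0>0$:
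\begin{itemize}
\item[(R1)] Every edge has its gear in $\Sigma$ and its chord in $\overline\free$.
\item[(R2)] A link with gear in $\Sigma$ is an edge if $h,|a|,|b|\le r_0$ and its chord is farther than $h(|a|+|b|)$ from $\R^2\setminus\free$.
\end{itemize}
The neighborhoods and convex-hull safety test of \cite{source} have these properties. Indeed, links with small angles lie in the control domain, and their headway and tailway points are within $\kappa h|a|$ and $\kappa h|b|$ of the chord. When a pair of poses is charged the cheaper of its two gears, as for the dual-headway distances in \cite{source}, we label the edge with that gear. For small angles, it is also the gear that is executed.

A \emph{chain} is a sequence of consecutive links. A \emph{plan} is a chain of edges from the start to the goal with no repeated vertex, and $J_N$ is the minimum cost of a plan. We study this optimum, which graph search computes. We do not analyze the incremental tree and sample projection used in \cite{source}.

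We view a chain as a curve by interpolating positions and headings linearly, and we spread the cost of each link uniformly along it. Curves are compared in the Fr\'echet distance, that is, uniformly up to reparametrization. For a chain of $k$ links, put
\begin{align*}
\ell=\sum h,\qquad K=\sum(|a|+|b|),\qquad E=\sum(a^2+b^2).
\end{align*}
The quantity $K$ measures the turning of a robot that executes the links one by one.

\begin{lemma}\label{lem.execution}
\emph{(Executed Motion)} Every trajectory that traverses a link in its gear has $\int|\omega|\dd t\ge(|a|+|b|)/2$. If $|a|+|b|$ is small enough and $h$ is bounded, the dual-headway controller of \cite{source} with both coefficients equal to $\kappa$ traverses the link with $\int|\omega|\dd t\le C(|a|+|b|)$, along a path within Fr\'echet distance $C(|a|+|b|)$ of the link.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.execution}.
\end{proof}

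The weight may depend on $N$, with $c\le\beta\le CN^{1/4}$ throughout. Two scales govern the problem:
\begin{align}\label{eq.scales}
\eps=(N\beta^2)^{-1/6},\qquad \rho=\beta\eps=\beta^{2/3}N^{-1/6}.
\end{align}
They play the roles of the angle per edge and the radius of a turn, and they satisfy $N\rho^2=\eps^{-4}$. We write \emph{w.h.p.} for ``with probability tending to one.''

\begin{lemma}\label{lem.count}
\emph{(Link Count and Turning)} Let $s,t>0$ and $X\ge1$ be deterministic functions of $N$ with $Ns^2t^2=1$. W.h.p., every chain through distinct roadmap vertices satisfies
\begin{align}\label{eq.count}
k\le C(\ell/s+K/t+\log N),
\end{align}
where $C$ depends only on $f$, and, for every $M>0$,
\begin{align}\label{eq.turning}
\ell\le M\rho X^3,\ \ E\le M\eps\quad\Longrightarrow\quad K\le C_MX .
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app.count}.
\end{proof}

\section{The Cost of Turning Through Random Poses}
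\label{sec.flat}

\subsection{A Flat Model}

Near a given pose, a heading can be replaced by its slope $z$. Accordingly, let $\Pi_\eps$ be a Poisson process of intensity $\eps^{-4}$ in $\R^3$, where in this section $\eps\to0$ is a free parameter. A \emph{flat link} from $(x,y,z)$ to $(x+\Delta x,y+\Delta y,z')$ is allowed if $\operatorname{sign}\Delta x\in\Sigma$. Its angles and weight are
\begin{align*}
a=z-\frac{\Delta y}{\Delta x},\quad b=z'-\frac{\Delta y}{\Delta x},\quad w=|\Delta x|+\frac{Q(a,b)}{\eps}.
\end{align*}
For a chain, $w$, $\Delta x$ and $\Delta z$ denote sums over its links. With the first point of a link fixed, the volume element of its second point is $|\Delta x|\dd\Delta x\dd a\dd b$.

The maps $(x,y,z)\mapsto(x+x_0,y+y_0+z_0x,z+z_0)$ preserve volumes and weights, so any point can serve as the origin. The dilation
\begin{align}\label{eq.dilation}
\mathsf{D}_{s,t}(x,y,z)=(sx,sty,tz)
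\end{align}
multiplies $\Delta x$ by $s$, the quantities $a,b,\Delta z$ by $t$, and volumes by $s^2t^2$. In particular, $\mathsf D_{\eps,\eps}$ turns the model with parameter $1$ into the model with parameter $\eps$ and multiplies weights by $\eps$. The reflection $\mathsf D_{1,-1}$ exchanges left and right, and $\mathsf D_{-1,1}$ exchanges the gears.

Let $\Xi=(-\infty,1)$ for a forward robot and $\Xi=(-1,1)$ for a two-gear robot. For $\xi\in\Xi$, define the \emph{tilted weight} $w_\xi=w-\xi\Delta x$. On every link,
\begin{align}\label{eq.coercive}
w_\xi\ge c_\xi\left(|\Delta x|+(a^2+b^2)/\eps\right).
\end{align}

\subsection{The Turning Price}

Take $\eps=1$ and $L\ge2$. A \emph{crossing of height $L$} is a chain from the origin whose other vertices lie in $\Pi_1\cap\{1<z<L\}$ and whose last vertex has $z>L-1$. Let $S_L(\xi)$ be the minimum tilted weight of a crossing, and define
\begin{align}\label{eq.g}
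g(\xi)=\inf_{L\ge2}\frac{\Ex S_L(\xi)}{L-1}.
\end{align}
Thus $g(\xi)$ is the price per unit of turning when forward progress is rewarded at rate $\xi$. It depends only on $Q$ and $\Sigma$. Slicing by heading instead of position gives independent pieces even when the robot reverses.

\begin{lemma}\label{lem.price}
\emph{(Turning Price)} The function $g$ is finite, positive and concave on $\Xi$, and $S_L(\xi)/L\to g(\xi)$ in mean as $L\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.price}.
\end{proof}

A planner can choose where to turn after seeing the samples, so we need estimates that hold for all chains at once. They rest on the following connections. For $p,q\in\R^3$ with $x_p<x_q$, let $u_{pq}$ be the polynomial of degree at most three whose lifted graph $(x,u_{pq},u_{pq}')$ passes through $p$ and $q$. We consider it on $[x_p,x_q]$.

\begin{lemma}\label{lem.patch}
\emph{(Patches)} Fix $M$. W.h.p., all $p,q\in[-M,M]^3$ with $x_q-x_p\ge1/M$ are joined by a forward chain with inner vertices in $\Pi_\eps$ and
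\begin{align*}
w\le C_0(x_q-x_p)\left(1+\max|u_{pq}''|^2\right),
\end{align*}
where $C_0$ depends only on $Q$. Uniformly in $p$ and $q$, this chain is within $o(1)$ of the lifted graph, and its links have $|\Delta x|,|a|,|b|=o(1)$. If $u_{pq}''\ge\frac12$, its inner vertices satisfy $z_p+\eps<z<z_q-\eps$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app.patch}.
\end{proof}

\begin{proposition}\label{prop.lower}
\emph{(Uniform Lower Bound)} Fix $\xi\in\Xi$, $\delta>0$ and a bounded set $\mathcal B\subset\R^3$. W.h.p., every chain with vertices in $\Pi_\eps\cap\mathcal B$ satisfies
\begin{align*}
w\ge\xi\,\Delta x+g(\xi)|\Delta z|-\delta .
\end{align*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app.lower}.
\end{proof}

\subsection{The Effective Running Cost}

The best of these lower bounds is expressed by
\begin{align}\label{eq.G}
G(v,\omega)=\sup_{\xi\in\Xi}\left(\xi v+g(\xi)|\omega|\right).
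\end{align}

\begin{proposition}\label{prop.form}
\emph{(The $3/2$-Power Law)} For a forward robot, $g(\xi)=g_0(1-\xi)^{1/3}$ with $g_0=g(0)$, and
\begin{align*}
G(v,\omega)=v+c_*\frac{|\omega|^{3/2}}{v^{1/2}}\quad(v>0),\qquad c_*=2\left(\frac{g_0}{3}\right)^{3/2}.
\end{align*}
For $v\le0$, $G$ is infinite except that $G(0,0)=0$. If $Q$ has the form \eqref{eq.Q}, then
\begin{align}\label{eq.bracket}
\frac{12}{e}\left(\frac2\pi\right)^{1/3}\le\frac{g_0^2}{A(AB)^{1/6}}\le6 .
\end{align}
For a two-gear robot, $g$ is even, and $G$ is a norm that is even in each argument and satisfies $G(v,0)=|v|$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app.form}.
\end{proof}

For the value $\kappa=\frac13$ used in \cite{source}, \eqref{eq.bracket} gives $0.40<g_0<0.52$ and $0.10<c_*<0.15$.

The lower bound is attained. A \emph{flat trajectory} is an absolutely continuous curve with $\dot y=z\dot x$. We call it \emph{traceable at cost $m$} if, for every $\delta>0$, its endpoints have neighborhoods $U$ and $V$ with the following property. W.h.p., all $p\in U$ and $q\in V$ are joined by a chain that has inner vertices in $\Pi_\eps$, has weight at most $m+\delta$, is within Fr\'echet distance $\delta$ of the trajectory, and has $|\Delta x|,|a|,|b|\le\delta$ on every link.

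\begin{proposition}\label{prop.trace}
\emph{(Tracing)} Every nonconstant flat trajectory with $m=\int G(\dot x,\dot z)\dd t<\infty$ is traceable at cost $m$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app.trace}.
\end{proof}

For intensity $\lambda\eps^{-4}$, the dilation $\mathsf D_{t^2,t}$ with $t=\lambda^{1/6}$ restores the intensity $\eps^{-4}$ and multiplies weights by $t^2$. Hence Propositions~\ref{prop.lower} and~\ref{prop.trace} hold at that intensity with
\begin{align}\label{eq.intensity}
\lambda^{-1/6}g\quad\text{and}\quad G(\dot x,\lambda^{-1/6}\dot z)
\end{align}
in place of $g$ and $G(\dot x,\dot z)$.

\section{Continuum Limit of Optimal Unicycle Planning}
\label{sec.limit}

\subsection{From the Flat Model to Roadmaps}

In \emph{normalized units}, positions and costs are divided by $\rho$. By \eqref{eq.scales}, the samples then have intensity $f\eps^{-4}$ and a link costs $hT+D/\eps$. We use these units in two cases. In the first, $\rho$ is constant. In the second, $\rho\to0$, $f$ is constant, $\free$ is polygonal, and the origin is a fixed point of $\overline\free$. In both cases, the free space and the density in any bounded normalized region are eventually independent of $N$.

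\begin{proposition}\label{prop.local}
\emph{(Local Limit)} In either case, the following hold in normalized units.

(i) There are events $\Omega_N$ of probability tending to one with this property. For infinitely many $N$, choose a realization in $\Omega_N$, a plan with $E=O(\eps)$, and a portion of that plan, possibly starting or ending inside a link. If these portions have bounded cost and lie in a bounded region, then a subsequence converges to a trajectory $\gamma$, with limiting cost at least $\int G(v,f(\gamma)^{-1/6}\omega)\dd t$.

(ii) Let $\gamma$ be a nonconstant trajectory in the open free space for which this integral is finite, and let $\delta>0$. Its endpoints have neighborhoods $U,V$ such that, w.h.p., every roadmap vertex in $U$ is joined to every one in $V$ by a chain of edges whose cost exceeds the integral by at most $\delta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app.local}.
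\end{proof}

\subsection{The Objective That the Planner Minimizes}

Let $\Gamma$ and $\overline\Gamma$ be the sets of trajectories from the start to the goal with positions in $\free$ and in $\overline\free$, respectively.

\begin{theorem}\label{thm.limit}
\emph{(Continuum Limit)} Assume \eqref{eq.assumption}, (R1) and (R2). Let $\beta=\rho^{3/2}N^{1/4}$ with $\rho>0$ fixed, and define
\begin{align*}
I(\gamma)=\int_0^1G\left(v,\rho f(\gamma)^{-1/6}\omega\right)\dd t .
\end{align*}
Suppose that $\inf_\Gamma I<\infty$. For every $\delta>0$, w.h.p.,
\begin{align*}
\inf\nolimits_{\overline\Gamma}I-\delta\le J_N\le\inf\nolimits_\Gamma I+\delta .
\end{align*}
If the two infima agree, then $J_N$ converges to them in probability, and w.h.p.\ every optimal plan is within Fr\'echet distance $\delta$ of a minimizer of $I$ on $\overline\Gamma$. For a forward robot, $I$ is the weighted $3/2$-elastica energy, given in arc length by
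\begin{align}\label{eq.elastica}
I(\gamma)=\int\left(1+\frac{c_*\,\beta}{(Nf(\gamma))^{1/4}}\left|\frac{\mathrm d\theta}{\mathrm ds}\right|^{3/2}\right)\dd s .
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app.limit}.
\end{proof}

Equality of the infima is a clearance condition of the usual kind \cite{kf,sjp1}: touching the obstacles must not lower the infimum. By Lemma~\ref{lem.execution}, the edge-by-edge closed-loop executions of optimal dual-headway plans have the same limits as the plans.

In \eqref{eq.elastica}, the steering law, the safety test and the connection radius leave no trace, and the pose distance enters only through $c_*$. The sampling density, however, is part of the objective. Turning is cheaper where samples are denser.

\subsection{Fixed Weights and the Exact Convergence Rate}

The weight in \cite{source} does not grow with $N$, so $\rho\to0$. We describe this regime under the following assumption.
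\begin{itemize}
\item[(P)] The density $f$ is constant, and $\free$ is the interior of a polygon with holes whose boundary components are disjoint simple polygons. The shortest path in $\overline\free$ between the start and goal positions is unique, and each of its open segments lies entirely in $\free$ or entirely in $\partial\free$.
\end{itemize}
Let this path have length $L^*$, vertices $\pos_0,\dots,\pos_{n+1}$ and segment directions $\phi_0,\dots,\phi_n$. For $1\le i\le n$, let $\Theta_i\in(0,\pi)$ be the angle between $\phi_{i-1}$ and $\phi_i$. Let $\Theta_0\in[0,\pi]$ be the angle between the start heading and $\phi_0$, and $\Theta_{n+1}\in[0,\pi]$ the angle between $\phi_n$ and the goal heading. Define
\begin{align*}
\Phi(\alpha)&=\int_0^\alpha g(\cos\psi)\dd\psi,\\
\mathcal C(\Theta)&=\Phi(\Theta_0)+2\sum_{i=1}^n\Phi(\Theta_i/2)+\Phi(\Theta_{n+1}).
\end{align*}
For a forward robot, the integrand is $g_0(1-\cos\psi)^{1/3}$. Put $\tilde\Theta_i=\Theta_i$ for a forward robot and $\tilde\Theta_i=\min(\Theta_i,\pi-\Theta_i)$ for a two-gear robot.

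\begin{theorem}\label{thm.rate}
\emph{(The $N^{-1/6}$ Law)} Assume \eqref{eq.assumption}, (R1), (R2) and (P), and let $c\le\beta=o(N^{1/4})$. For every $\delta>0$, w.h.p.,
\begin{align*}
\mathcal C(\tilde\Theta)-\delta\le\frac{J_N-L^*}{\beta^{2/3}(Nf)^{-1/6}}\le\mathcal C(\Theta)+\delta .
\end{align*}
The ratio therefore converges in probability to $\mathcal C(\Theta)$ for a forward robot, and also for a two-gear robot if all $\Theta_i\le\pi/2$. Moreover, w.h.p., in every optimal plan the links whose direction of motion is at least $\delta$ from every $\phi_i$ have total length at most $C_\delta\rho$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app.rate}.
\end{proof}

At a fixed weight, more samples thus eventually make the turns sharper. The effect is slow, since halving $\rho$ takes $64$ times as many samples. By Theorem~\ref{thm.limit}, it is prevented by letting the weight grow as $N^{1/4}$.

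\subsection{Dual-Headway Versus Cosine Distance}

Finally, we prove an asymptotic form of the zigzag behavior reported in \cite{source}.

\begin{theorem}\label{thm.cosine}
\emph{(Separation in Total Turning)} Assume (R1), (R2) and (P), and let $\beta$ be as in Theorem~\ref{thm.limit} or Theorem~\ref{thm.rate}.

(i) For any cost satisfying \eqref{eq.assumption}, w.h.p.\ every optimal plan has $E\le C\eps$ and
\begin{align*}
K\le C\rho^{-1/3}=C\beta^{-2/9}N^{1/18}.
\end{align*}

(ii) For the cost $h+\beta(1-\cos(b-a))$, if the start and goal headings differ, w.h.p.\ every optimal plan has
\begin{align*}
K\ge c\,(N\beta^2)^{1/10}(\log N)^{-6/5}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app.cosine}.
\end{proof}

By Lemma~\ref{lem.execution}, the first bound applies to the turning executed by the dual-headway controller, and the second to any controller that traverses each edge in its gear. For fixed $\beta$, they are $O(N^{1/18})$ and $N^{1/10-o(1)}$. For $\beta\propto N^{1/4}$, they are $O(1)$ and $N^{3/20-o(1)}$.

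\section{Conclusions}
\label{sec.conclusions}

A nondegenerate quadratic orientation distance penalizes turning because samples are scarce. We identified the running cost that this creates on random roadmaps, and showed that it penalizes the $3/2$ power of curvature for forward motion. In nondegenerate polygonal environments, the same analysis gives the rate at which a fixed penalty fades and separates dual-headway from cosine distances.

The exact value of $c_*$ and the shape of the two-gear norm remain unknown. We also do not know whether the exponents in Theorem~\ref{thm.cosine} are sharp, or whether an incrementally rewired tree attains the roadmap limit.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem.execution}}
\label{app.execution}
\begin{proof}
A trajectory in the gear of the link satisfies $\int|v|\,\dir(\theta)\dd t=h\,\dir(\phi)$. If it turns by less than $\pi$, its headings fill an arc shorter than $\pi$, which must contain $\phi$. It then turns by at least $|a|+|b|$. Otherwise, it turns by at least $\pi\ge(|a|+|b|)/2$.

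Now let $h,a,b$ refer to the link from the current pose to the target. The control gain only rescales time. With unit gain, the forward controller of \cite{source} is
\begin{align*}
\frac vh&=\frac{\cos a-\kappa-\kappa\cos(b-a)}{1-\kappa\cos a},\\
\omega&=-\kappa^{-1}\sin a-\sin(b-a).
\end{align*}
The kinematics are $\dot h=-v\cos a$, $\dot b=(v/h)\sin a$ and $\dot a=\omega+\dot b$. The $(a,b)$ system is autonomous, with linearization
\begin{align*}
\begin{bmatrix}1-\kappa^{-1}+\mu&-1\\ \mu&0\end{bmatrix},\qquad \mu=\frac{1-2\kappa}{1-\kappa}\in(0,1).
\end{align*}
The trace is negative and the determinant positive, so the origin is locally exponentially stable. This bounds $\int|\omega|\dd t$. Also, $h$ decreases to zero, while $\phi$ and $\theta$ stay within $C(|a(0)|+|b(0)|)$ of the target heading. This bounds the Fr\'echet distance. The backward controller is obtained by adding $\pi$ to both headings.
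\end{proof}

\subsection{Proof of Lemma~\ref{lem.count}}
\label{app.count}
\begin{proof}
For a fixed first pose and gear, the second pose of a link has volume element $h\dd h\dd a\dd b$. The sum of $\exp(k-\Lambda(\ell/s+K/t))$ over all chains through distinct samples therefore has expectation at most
\begin{align*}
N\sum_{k\ge1}\left(2eN\max f\cdot\frac{s^2}{\Lambda^2}\cdot\frac{4t^2}{\Lambda^2}\right)^k\le N
\end{align*}
for a large $\Lambda$ depending only on $f$. By Markov's inequality, w.h.p.\ every term is at most $N^2$. This proves \eqref{eq.count} for such chains. Removing the start and goal from a chain deletes at most four links and leaves at most three chains, so including them only changes $C$.

For \eqref{eq.turning}, take $t=\eps/X$ and $s=\rho\eps X$. Then
\begin{align*}
K^2\le2kE\le CM\left(MX^2+KX+\eps\log N\right).
\end{align*}
The claim follows because $\eps\log N\to0$.
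\end{proof}

\subsection{Proof of Lemma~\ref{lem.price}}
\label{app.price}
\begin{proof}
The region $\{|y|<x<r,\ L-1<z<L\}$ has volume $r^2$, and a single link into it is a crossing of tilted weight at most $C(L^2+r)$. Thus $\Ex S_L$ is bounded for $L$ in bounded sets. By \eqref{eq.coercive}, crossings of bounded tilted weight stay in a bounded region. The minimum is therefore attained, by a chain with no repeated vertex.

Fix $L_0\ge2$. Starting from the origin, repeatedly follow an optimal crossing of height $L_0$ from the current point, as long as the remaining height $L-z$ is at least $L_0+2$. Finish with an optimal crossing of the remaining height, which lies in $[2,L_0+2)$. Each crossing ends less than one unit below the top of its slab, so the next slab lies above everything examined so far. The full crossings consequently have independent weights distributed as $S_{L_0}$. There are at most $L/(L_0-1)$ of them, and the final crossing has bounded mean. Their concatenation is a crossing of height $L$, so the law of large numbers gives
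\begin{align*}
\Ex\left(\frac{S_L}L-\frac{\Ex S_{L_0}}{L_0-1}\right)_+\to0 .
\end{align*}
Hence $\Ex(S_L/L-g)_+\to0$. Since $\Ex S_L\ge g(L-1)$, convergence in mean follows. Each $S_L$ is a minimum of affine functions of $\xi$, so $g$ is concave.

For positivity, consider the integral over single links
\begin{align}\label{eq.moment}
m=\int e^{-\Lambda(w_\xi-\eta(b-a))}|\Delta x|\dd\Delta x\dd a\dd b .
\end{align}
By \eqref{eq.coercive}, we have $m<1$ if $\Lambda$ is large and then $\eta>0$ is small. Whenever $m<1$, the sum of $e^{-\Lambda(w_\xi-\eta\Delta z)}$ over all chains from the origin through distinct Poisson points has mean $\sum_{k\ge1}m^k<\infty$. Thus $\Ex e^{-\Lambda(S_L-\eta(L-1))}$ is bounded in $L$, and Jensen's inequality gives $g\ge\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.patch}}
\label{app.patch}
\begin{proof}
For a polynomial $u$, let $R_j(u)$ be the minimum of
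\begin{align*}
\max\left(|y-u(x)|/\eps^2,\ |z-u'(x)|/\eps\right)
\end{align*}
over the Poisson points in the slab $2j\eps\le x\le(2j+1)\eps$. For fixed $u$, these variables are independent, with $\mathbb P(R_j>r)=e^{-4r^2}$. Over a given run of at least $1/(4M\eps)$ consecutive slabs, the average of $R_j^2$ exceeds $1$ with probability at most $e^{-c/\eps}$. Moreover, $\mathbb P(R_j>\log(1/\eps))$ decays faster than every power of $\eps$.

The polynomials $u_{pq}$ form a bounded subset of a four-dimensional space, so they have an $\eps^2$-net of size $O(\eps^{-8})$ in $C^1[-M,M]$. Passing to the nearest net element changes each $R_j$ by at most $1$. Take a union bound over the net and the $O(\eps^{-2})$ runs in $[-M,M]$. W.h.p., for all $u_{pq}$, all these averages are at most $4$ and all $R_j\le2\log(1/\eps)$.

Join $p$ to $q$ through the minimizing points of the slabs contained in $[x_p+\eps^{2/3},x_q-\eps^{2/3}]$, and assign $R=0$ to $p$ and $q$. Every link has $\Delta x\ge\eps$. If its ends have values $R$ and $R'$, the mean value theorem gives
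\begin{align*}
|a|,|b|\le\Delta x\max|u_{pq}''|+2\eps(R+R').
\end{align*}
Inner links have $\Delta x\le3\eps$, and hence weight at most $C\eps(1+\max|u_{pq}''|^2+R^2+R'^2)$. The two outer links have $\Delta x=O(\eps^{2/3})$ and weight $O(\eps^{1/3})$. Summation proves the weight bound, and the closeness assertions follow from $R_j\le2\log(1/\eps)$. If $u_{pq}''\ge\frac12$, each inner vertex has $z-z_p$ and $z_q-z$ at least $\eps^{2/3}/2-2\eps\log(1/\eps)>\eps$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.lower}}
\label{app.lower}
\begin{proof}
Fix $\eta>0$. Write $p\prec q$ if $\eta<x_q-x_p<2\eta$ and $\frac12<u_{pq}''<2$. This relation is open, and following a parabola shows that every point has a predecessor and a successor. By compactness, some finite set $P$ contains a predecessor of every point of $\mathcal B$. Likewise, there are finitely many open balls $U_j$ such that every point of $\mathcal B$ precedes all points of some $U_j$. Let $t_j$ be the $z$-coordinate of the center of $U_j$. W.h.p., each $U_j$ contains a Poisson point $q_j$ with $t_j-\eps<z<t_j$.

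Since $w_\xi\ge0$, reflection reduces the claim to chains with $\Delta z>0$. Choose a subchain that maximizes the increase in $z$, from $p$ to $q$, say. Then $z_q-z_p\ge\Delta z$, and all its vertices have $z_p\le z\le z_q$. Choose $p_0\in P$ and $j$ with $p_0\prec p$ and $q\prec q_j$, and attach the two patches of Lemma~\ref{lem.patch}. Their tilted weight is at most $C_\xi\eta$.

By the last assertion of Lemma~\ref{lem.patch}, the extended chain is a rescaled crossing from $p_0$ of height $(t_j-z_{p_0})/\eps$. The pairs $(p_0,t_j)$ range over a finite deterministic set. By Lemma~\ref{lem.price}, w.h.p.\ all such crossings have tilted weight at least $g(\xi)(t_j-z_{p_0})-\eta$. The original chain therefore has
\begin{align*}
w_\xi\ge g(\xi)\Delta z-(C_\xi+1)\eta ,
\end{align*}
and it suffices to take $\eta$ small.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.form}}
\label{app.form}
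\begin{proof}
Let $Z_\xi$ be the image under $\mathsf D_{\eps,\eps}$ of an optimal crossing of height $1/\eps$. It has $\Delta z\to1$ and $w_\xi\to g(\xi)$ in probability. By \eqref{eq.coercive}, w.h.p.\ $\sum|\Delta x|$ is bounded and all angles are $O(\sqrt\eps)$, so $Z_\xi$ stays in a fixed bounded set. Its first link does not start at a Poisson point, but has nonnegative tilted weights and $\Delta z=o(1)$. Proposition~\ref{prop.lower} thus applies to $Z_\xi$ and all its subchains.

For a forward robot, take $\xi,\xi'<1$ and $t^3=(1-\xi')/(1-\xi)$. The map $\mathsf D_{1/t,t}$ preserves the law of $\Pi_\eps$, and the image of $Z_\xi$ has $w_{\xi'}=t^2w_\xi(Z_\xi)$ and $\Delta z\to t$. Proposition~\ref{prop.lower} gives $t^2g(\xi)\ge tg(\xi')$. Exchanging $\xi$ and $\xi'$ shows that $g(\xi)(1-\xi)^{-1/3}$ is constant. Maximization in \eqref{eq.G} yields the formula for $G$.

If $Q$ has the form \eqref{eq.Q} and $\xi=0$, the integral \eqref{eq.moment} is
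\begin{align*}
m=\frac{\pi}{2\Lambda^3\sqrt{AB}}\,e^{\Lambda\eta^2/(4A)} .
\end{align*}
Recall that $m<1$ implies $g_0\ge\eta$. The choice $\Lambda=12A/\eta^2$ gives the lower bound in \eqref{eq.bracket}.

For the upper bound, put $r=(AB)^{1/6}$ and fix $d>0$. In $\Pi_1$, step repeatedly to the first point in the $x$ direction for which
\begin{align*}
A(b-a-d)^2+B(a+b)^2\le r .
\end{align*}
The steps are independent and identically distributed. Their angles are uniform in this ellipse, which has area $\pi/(2r^2)$, and $\mathbb P(\Delta x>h)=e^{-\pi h^2/(4r^2)}$. Hence $\Ex\Delta x=r$, $\Ex Q=Ad^2+r/2$ and $\Ex\Delta z=d$. Apply Proposition~\ref{prop.lower} and the law of large numbers to $\lfloor1/\eps\rfloor$ rescaled steps. This gives $g_0\le Ad+3r/(2d)$, whose minimum over $d$ is $\sqrt{6Ar}$.

For a two-gear robot, $\mathsf D_{-1,1}$ shows that $g$ is even. Concavity then gives $g\le g(0)$, so
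\begin{align*}
\max(|v|,g(0)|\omega|)\le G(v,\omega)\le|v|+g(0)|\omega| .
\end{align*}
As $G$ is sublinear and even in each argument, it is a norm.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.trace}}
\label{app.trace}
\begin{proof}
Traceable curves can be concatenated, with additive costs, because every fixed nonempty open set contains a Poisson point w.h.p.

A \emph{line} is a flat trajectory with constant $(\dot x,\dot z)$. A \emph{core} for a line is a random chain in $\Pi_\eps$ such that, in probability, the chain converges to the line, its links have $|\Delta x|,|a|,|b|\to0$ uniformly, and its weight tends to $\int G$.

\emph{Step 1: cores.} Let $g$ be differentiable at $\xi$, and put $v_\xi=-g'(\xi)$. Take any subchain of the chain $Z_\xi$ of Appendix~\ref{app.form}. Apply Proposition~\ref{prop.lower} to the parts before and after it, and subtract from the total tilted weight. Uniformly over subchains,
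\begin{align*}
0\le w_\xi\le g(\xi)\Delta z+o(1).
\end{align*}
In particular, $z$ is nondecreasing up to $o(1)$. Proposition~\ref{prop.lower} for another tilt $\xi'$ now gives
\begin{align*}
(\xi'-\xi)\Delta x\le-(g(\xi')-g(\xi))\Delta z+o(1).
\end{align*}
Letting $\xi'$ approach $\xi$ from both sides shows that $\Delta x=v_\xi\Delta z+o(1)$ uniformly over subchains. So all links are small, and $(x,z)$ converges to a segment. Each link has $\Delta y=(z-a)\Delta x$ and $\sum|\Delta x|$ is bounded, so $y$ converges to $\int z\dd x$ along that segment. The weight tends to $g(\xi)+\xi v_\xi$, which equals $G(v_\xi,1)$ by concavity. Deleting the first link gives a core. The same argument applies at any height, so by symmetry all lines with velocity $(v_\xi,\pm1)$ have cores.

For velocity $(1,0)$, choose one point in each box
\begin{align*}
|x-j\sqrt\eps|\le\sqrt\eps/4,\qquad|y|\le\eps^{3/2},\qquad|z|\le\eps .
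\end{align*}
Each box has mean count $2/\eps$, so w.h.p.\ none along the line is empty. The angles are $O(\eps)$ and contribute $O(\sqrt\eps)$ to the weight. This gives a core, and reflection gives one for $(-1,0)$ in the two-gear case.

\emph{Step 2: forward robots.} Here $v_\xi$ takes all positive values, so every line with $\dot x>0$ has a core. Such a line is the lifted graph of a polynomial $u$ of degree at most two. Remove pieces of $x$-length $\eta$ from both ends, and take a core for the rest. If $p$ is close enough to the initial point of the line, then w.h.p.\ the cubic joining $p$ to the start of the core is close to $u$ in $C^2$. Lemma~\ref{lem.patch} supplies a patch of weight $O(\eta)$, and likewise at the other end. Thus lines are traceable.

A general trajectory of finite cost has $\dot x\ge0$, and $\dot z=0$ almost everywhere on $\{\dot x=0\}$. It is therefore the lifted graph of some $u\in W^{2,3/2}$, with cost $\int(1+c_*|u''|^{3/2})\dd x$. Approximate $u''$ in $L^{3/2}$ by step functions. Adding small multiples of two fixed step functions makes their integrals against $1$ and $x$ equal to those of $u''$. We obtain concatenations of lines with the same endpoints, which converge to the trajectory both uniformly and in cost.

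\emph{Step 3: two-gear robots.} Fix a point $p^*$ and a small $\eta>0$. W.h.p., any two points close enough to $p^*$ can be joined with weight $O(\eta)$ within distance $O(\eta)$ of $p^*$. To do so, use a forward patch to a Poisson point near $p^*+\eta(1,z_{p^*},0)$, and return by a reflected patch. Consequently, lines with cores are traceable, and so are uniform limits of traceable curves, at the limiting cost.

Let $\tilde G(v,\omega)$ be the infimum of the total $G$-cost of a representation of $(v,\omega)$ as a finite nonnegative combination of the vectors $(\pm1,0)$ and $(v_\xi,\pm1)$. This function is finite, nonnegative and sublinear, so it is the supremum of the linear functions $\xi'v+\zeta\omega$ below it. Each of these satisfies $|\xi'|\le1$ and
\begin{align*}
|\zeta|\le g(\xi)+(\xi-\xi')v_\xi
\end{align*}
at all differentiability points $\xi$. Multiplying by a factor slightly below one, we may assume $|\xi'|<1$. Letting $\xi\to\xi'$ gives $|\zeta|\le g(\xi')$. Hence $\tilde G\le G$.

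Now approximate the velocity of the trajectory in $L^1$ by a step function. Replace each step by a rapid alternation of the vectors in a nearly optimal representation. The components $(x,z)$ converge uniformly with bounded variation, so $y=y(0)+\int z\dd x$ converges uniformly too. The costs converge to $m$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.local}}
\label{app.local}
\begin{proof}
\emph{Charts.} Move a pose $p_0$ to the origin by a rigid motion, and use the coordinates $(x,y,z=\tan\theta)$. A link has flat angles $\tan\theta-\tan\phi$ and $\tan\theta'-\tan\phi$, and $|\Delta x|=h\cos\phi$. Given $\eta>0$, choose $r\le\eta$, independently of $p_0$, so that the following hold in the ball of radius $r$ about $p_0$.

First, if $|a|,|b|\le r$, then the cost and the flat weight of a link agree within a factor $1+\eta$, and its gear is the sign of $\Delta x$. This is possible by \eqref{eq.assumption}. Second, the intensity of the samples in the chart is at most $(1+\eta/2)f(p_0)\eps^{-4}$. It is at least $(1-\eta/2)f(p_0)\eps^{-4}$ if the ball lies in the free space.

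Replace $N$ by Poisson variables of slightly larger and slightly smaller mean. W.h.p., the samples in the ball are then contained in a Poisson process of intensity $(1+\eta)f(p_0)\eps^{-4}$. If the ball is free, they contain one of intensity $(1-\eta)f(p_0)\eps^{-4}$. The conclusions of Propositions~\ref{prop.lower} and~\ref{prop.trace} are monotone in the point set, so they transfer to the samples with the factors \eqref{eq.intensity}.

\emph{Part (ii).} Divide $\gamma$ into finitely many nonconstant pieces, each inside a free chart ball. In its chart, a piece is a flat trajectory with $\dot x=v\cos\theta$ and $\dot z=\omega/\cos^2\theta$. By Proposition~\ref{prop.form}, multiplying the arguments of $G$ by factors close to one changes $G$ by a factor close to one. Trace the pieces and concatenate them at samples. The resulting links are small and close to $\gamma$, so they are edges by (R2). Taking $\eta$ small proves the claim.

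\emph{Part (i).} Consider Proposition~\ref{prop.lower} for a countable dense set of chart centers and all rational $\eta,\xi,\delta$. By diagonalization, there are events $\Omega_N$ of probability tending to one on which each of these statements holds for all sufficiently large $N$. We also require \eqref{eq.turning} with $X=1$ on $\Omega_N$.

The chosen portions have bounded length and, by \eqref{eq.turning}, bounded heading variation. The two cut links add only $o(1)$ to that variation, since all angles are $O(\sqrt\eps)$. Parametrize the portions at constant speed on $[0,1]$. A subsequence converges uniformly to a Lipschitz curve $\gamma$. Their lateral velocities are $O(\sqrt\eps)$, so $\gamma$ is a trajectory. We may also assume that their costs, viewed as measures on $[0,1]$, converge weakly to a measure $\mu$.

Fix $t\in(0,1)$ at which $\gamma$ and the distribution function of $\mu$ are differentiable, and denote the latter derivative by $\mu'(t)$. Choose one of our chart balls containing $\gamma(t)$. For small $\tau$ and large $N$, the part of the chain over $[t,t+\tau]$ lies in that ball. It consists of a chain of samples and at most two leftover links or parts of links. Each leftover has cost at least $|\Delta x|\ge\xi\Delta x$, and has $\Delta z=o(1)$. Proposition~\ref{prop.lower} therefore gives, in the limit,
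\begin{align*}
(1+\eta)\mu([t,t+\tau])\ge\xi\Delta x+\frac{g(\xi)|\Delta z|}{((1+\eta)f(p_0))^{1/6}},
\end{align*}
where the increments are those of $\gamma$ in the chart. Divide by $\tau$, and let $\tau\to0$ and then $\eta\to0$. The supremum over rational $\xi$ gives $\mu'(t)\ge G(v,f(\gamma)^{-1/6}\omega)$. Integration in $t$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.limit}}
\label{app.limit}
\begin{proof}
In the original units, the integral of Proposition~\ref{prop.local} is $I$. Apply part (ii) to a nearly optimal element of $\Gamma$, and erase loops. This proves the upper bound.

Since $\beta=\rho/\eps$, plans of bounded cost have $E=O(\eps)$. By (R1) and part (i), every sequence of such plans, chosen from realizations in $\Omega_N$, has a subsequence converging to some $\gamma\in\overline\Gamma$ with $I(\gamma)$ at most the limiting cost. If the lower bound failed with probability not tending to zero, we could choose violating realizations in $\Omega_N$ for infinitely many $N$. This would give $I(\gamma)<\inf_{\overline\Gamma}I$, which is impossible.

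Suppose that the infima agree. Shrink $\Omega_N$, keeping its probability tending to one, so that $J_N\le\inf I+o(1)$ on it. Every sequence of optimal plans chosen from these events then has a subsequence converging to a minimizer. Minimizers therefore exist, and the same contradiction argument proves the convergence of optimal plans. Finally, \eqref{eq.elastica} follows from Proposition~\ref{prop.form} and $\rho^{3/2}=\beta N^{-1/4}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.rate}}
\label{app.rate}
\begin{proof}
Write $\nu=f^{-1/6}$ and $\dir_i=\dir(\phi_i)$. Near a corner $\pos_i$, the obstacle is a wedge. Because the path is shortest, this wedge lies in the angle spanned by $-\dir_{i-1}$ and $\dir_i$. Each of the two segment lines thus has an obstacle-free \emph{outer side} near $\pos_i$, and $\dir_{i-1}-\dir_i$ points to the outer side of both.

\emph{Step 1: turning maneuvers.} By \eqref{eq.G} and concavity,
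\begin{align}\label{eq.dual}
\inf_v\left(G(v,\nu)-\xi v\right)=\nu g(\xi),\qquad\xi\in\Xi .
\end{align}
The infimum can be restricted to $v>0$ for a forward robot, and also for a two-gear robot if $\xi\ge0$. Hence, for $\alpha\in[0,\pi]$, there is a step function $v(\psi)$, positive for $\psi<\pi/2$, with
\begin{align}\label{eq.maneuver}
\int_0^\alpha\left(G(v(\psi),\nu)-v(\psi)\cos\psi\right)\dd\psi\le\nu\Phi(\alpha)+\delta .
\end{align}
Here we use compactness away from $\psi=0,\pi$, and set $v=1$ on short intervals at these two values.

At each corner, define a maneuver in normalized units. Turn at unit rate from $\phi_{i-1}$ to $\phi_i$ with speed $v(\psi)$, where $\psi$ is the angle to the nearer of these headings and $\alpha=\Theta_i/2$. Place the point where the heading is halfway at distance $\delta$ from $\pos_i$ in the direction $\dir_{i-1}-\dir_i$. As one moves away from this point along either half, the outward distance from the corresponding segment line increases. So the maneuver lies in the open free space, and its ends are strictly on the outer sides.

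At the start and the goal, use similar maneuvers with $\alpha=\Theta_0$ and $\alpha=\Theta_{n+1}$, attached to the prescribed poses. If the angle is zero, use a straight piece. These maneuvers meet no obstacle for small $\rho$.

Scale all maneuvers by $\rho$, and join consecutive ones by straight \emph{connectors}. Connector $i$ has direction $\phi_i+O(\rho)$, so its length exceeds its displacement along $\dir_i$ by $O(\rho^2)$. By \eqref{eq.maneuver}, the maneuver costs and connector lengths sum to at most
\begin{align}\label{eq.upper}
L^*+\rho\left(\nu\,\mathcal C(\Theta)+C\delta\right)+O(\rho^2),
\end{align}
where $C$ depends only on $n$.

Each connector has clearance at least $c\rho$. Near a corner, it starts at distance of order $\rho$ on the outer side and has relative slope $O(\rho)$, so it keeps that order of clearance for a fixed distance. Away from its ends, the corresponding segment either has positive clearance or lies along a wall. In the latter case, both corners turn toward the wall, so both ends of the connector are on its free side.

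\emph{Step 2: the upper bound.} Mark each connector, including its ends, at spacing between $\rho$ and $2\rho$. Put $t=\eps^{5/4}$. For each mark, choose a sample within $\rho t$ of it whose heading is within $t$ of the connector direction. The mean number of candidates is of order $N\rho^2t^3=\eps^{-1/4}\ge cN^{1/24}$, so w.h.p.\ all choices are possible.

Consecutive choices have angles $O(t)$ and form edges by (R2). Their total cost exceeds the connector length by
\begin{align*}
O(\rho t+t^2+\beta t^2/\rho)=O(\rho t+\eps^{3/2})=o(\rho),
\end{align*}
because $\rho\ge c\eps$. In normalized units, the end samples converge to the end poses of the maneuvers. Proposition~\ref{prop.local}(ii) joins them, and \eqref{eq.upper} gives the upper bound.

\emph{Step 3: cutting an optimal plan.} W.h.p., an optimal plan costs at most $L^*+C\rho$. By (R1), it has $\ell\ge L^*$. Thus $\ell\to L^*$ and
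\begin{align}\label{eq.energy}
E\le C\rho/\beta=C\eps .
\end{align}
By compactness and uniqueness, its polygon of chords converges uniformly to the shortest path.

A small disk about $\pos_i$ is separated by the union of a ray inside the obstacle wedge and the ray from $\pos_i$ in the direction $\dir_{i-1}-\dir_i$. The polygon passes from one part to the other within the disk, and it cannot enter the obstacle. It therefore visits, in order, points
\begin{align*}
\cut_i=\pos_i+t_i(\dir_{i-1}-\dir_i),\qquad t_i\ge0 .
\end{align*}
With $\cut_0=\pos_0$ and $\cut_{n+1}=\pos_{n+1}$, telescoping gives
\begin{align}\label{eq.calibration}
\sum_{i=0}^n\langle\cut_{i+1}-\cut_i,\dir_i\rangle=L^*+\sum_{i=1}^nt_i\|\dir_{i-1}-\dir_i\|^2 .
\end{align}

For a portion of the plan between $\cut_i$ and $\cut_{i+1}$, define its \emph{excess} as its cost minus its displacement along $\dir_i$. Excess is nonnegative and additive. By \eqref{eq.calibration}, the total excess is at most $J_N-L^*$, and every $t_i$ is $O(\rho)$. Where the direction of motion is at least $\delta$ from $\phi_i$, the excess is at least $(1-\cos\delta)$ times the cost. This proves the last assertion of the theorem.

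\emph{Step 4: the lower bound.} Let $\mathrm{d}$ be the distance between angles, taken modulo $2\pi$ for a forward robot and modulo $\pi$ for a two-gear robot. Let $\vartheta_i$ be the heading of the plan at $\cut_i$, and fix a small $\eta>0$.

Follow the plan forward from $\cut_i$ until $\mathrm d(\theta,\phi_i)\le\eta$ first holds. By \eqref{eq.energy}, the direction of motion on this portion is at least $\eta/2$ from $\phi_i$. Its cost is therefore $O(\rho)$, so it ends within $O(\rho)$ of $\pos_i$. Define a second portion in the same way by following the plan backward from $\cut_{i+1}$. For large $N$, these $2(n+1)$ portions do not overlap.

Suppose that the lower bound fails with probability not tending to zero. Choose violating realizations in the events of Proposition~\ref{prop.local}(i) for all the origins $\pos_i$. Pass to a subsequence along which the headings $\vartheta_i$ and the normalized portions converge, and keep the notation $\vartheta_i$ for the limits. For the first portion of segment $i$, the limiting excess divided by $\rho$ is at least
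\begin{align*}
&\int\left(G(v,\nu\omega)-v\cos(\theta-\phi_i)\right)\dd t\\
&\qquad\ge\nu\int g(\cos(\theta-\phi_i))|\omega|\dd t\\
&\qquad\ge\nu\Phi(\mathrm d(\vartheta_i,\phi_i))-\nu\Phi(\eta).
\end{align*}
Here we used \eqref{eq.dual}, and the evenness of $g$ in the two-gear case. The final bound is trivial for an empty portion. The second portion gives the same bound with $\vartheta_{i+1}$.

By Proposition~\ref{prop.form} and the concavity of $g$, the function $\Phi$ is increasing and convex on the range of $\mathrm d$. The triangle inequality thus gives, at each corner,
\begin{align*}
\Phi(\mathrm d(\vartheta_i,\phi_{i-1}))+\Phi(\mathrm d(\vartheta_i,\phi_i))\ge2\Phi(\tilde\Theta_i/2).
\end{align*}
The start and goal contribute $\Phi(\tilde\Theta_0)$ and $\Phi(\tilde\Theta_{n+1})$. Therefore
\begin{align*}
\liminf\frac{J_N-L^*}{\nu\rho}\ge\mathcal C(\tilde\Theta)-2(n+1)\Phi(\eta),
\end{align*}
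which is a contradiction for small $\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.cosine}}
\label{app.cosine}
\begin{proof}
(i) If $\rho\to0$, optimal plans w.h.p.\ have bounded length and satisfy \eqref{eq.energy}. If $\rho$ is fixed, the connected open set $\free$ contains a smooth forward trajectory between the two poses. Theorem~\ref{thm.limit} then bounds $J_N$, and the same two properties follow. Apply \eqref{eq.turning} with $X=\max(1,\rho^{-1/3})$.

(ii) Put
\begin{align*}
t=\left(\frac{\log^2N}{N\beta^2}\right)^{1/5},\qquad s=\beta t .
\end{align*}
Both tend to zero, and $Ns^2t^3=\log^2N$. We first construct a plan of cost $L^*+O(s)$.

Take the maneuvers of Appendix~\ref{app.rate} with $v\equiv1$, scale them by $s$, and add the connectors. The resulting path has length $L^*+O(s)$ and clearance at least $cs$. Mark the maneuvers at spacing of order $st$, with their tangent headings. Mark connector $i$ at spacing of order $s$, with heading $\phi_i$. W.h.p., every mark has a sample within $c'st$ in position and $t$ in heading, for any fixed $c'>0$. If $c'$ is small, consecutive samples form forward edges by (R2), with heading increments $O(t)$.

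The maneuvers have $O(1/t)$ edges and cost $O(s+\beta t)=O(s)$. The connectors have $O(1/s)$ edges and cost their length plus $O(st+t^2+\beta t^2/s)=O(s)$. This gives the required plan.

An optimal plan consequently satisfies
\begin{align}\label{eq.cosine}
\ell\le L^*+Cs,\qquad\sum(\Delta\theta)^2\le Cs/\beta=Ct,
\end{align}
where the heading increments are taken in $(-\pi,\pi]$. The derivation of \eqref{eq.calibration} used only (R1) and $\ell\to L^*$. For each fixed $\delta>0$, it shows that the links moving in a direction at least $\delta$ from every $\phi_i$ have total length $O(s)$.

The start and goal headings differ, and the increments are $o(1)$. So, for some fixed $\delta>0$, the plan contains a subchain whose heading changes by at least $\delta$ and whose vertex headings stay at least $2\delta$ from all angles $\phi_i$ and $\phi_i+\pi$. By \eqref{eq.cosine} and the Cauchy--Schwarz inequality, this subchain has at least $c/t$ links.

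At most $K/\delta$ of these links have $|a|\ge\delta$. Removing them leaves at most $K/\delta+1$ chains. Their directions of motion are at least $\delta$ from every $\phi_i$, so their total length is $O(s)$. Apply \eqref{eq.count} to each of them with the parameters
\begin{align*}
s'=Mst,\qquad \frac1{t'}=\sqrt N\,s'=Mt^{-1/2}\log N,
\end{align*}
where $M\ge1$ is a constant. Summation gives
\begin{align*}
\frac ct\le\frac{C}{Mt}+CM(K+1)\,t^{-1/2}\log N,
\end{align*}
with $c$ and $C$ independent of $M$. For large $M$, the first term on the right is at most $c/(2t)$. Hence
\begin{align*}
K+1\ge\frac{c\,t^{-1/2}}{\log N}=c\,(N\beta^2)^{1/10}(\log N)^{-6/5}.
\end{align*}
The right-hand side tends to infinity, so the result follows.
\end{proof}

\end{document}
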